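# A Newton-type method with dimension-free residual bounds for monotone affine second-order cone and symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone affine complementarity problem over a product of second-order cones, or over any symmetric cone, assuming only that it has a solution. From a saturated form of the symmetric perturbation used in smoothing Newton methods, we construct a merit function and a method that solves one linear system per iteration. Let $1\le p\le 2\le q\le\infty$, and start from a complementary pair within a given distance $R$ of a solution in the $\ell_p$ norm of the eigenvalues. After $k$ iterations the $\ell_q$ residual is $O\big(R(\log k/k)^{1+1/p-1/q}\big)$, with an absolute constant. In particular, if $R$ bounds the Euclidean distance, then $O((R/\varepsilon)^{2/3}\log(R/\varepsilon))$ linear systems give residual at most $\varepsilon\le R/2$ in every second-order cone, whatever the number of cones. No deterministic method that accesses the matrix only through matrix-vector products and diagonally shifted linear systems achieves a better exponent uniformly in the dimension.

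*Keywords:* second-order cone complementarity problem, symmetric cone, symmetric perturbation, Newton-type method, iteration complexity

*MSC 2020:* 90C33, 90C25, 90C60

## 1. Introduction

A second-order cone (SOC) is a set $\mathcal K^m=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}:x_1\ge\|\bar x\|\}$. Given a product $\mathcal K\subset\mathbb R^n$ of such cones and a matrix $M$ with $M+M^{\mathrm T}$ positive semidefinite, the monotone affine second-order cone complementarity problem (SOCCP) asks for

$$x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\quad y=Mx+c. \tag{1.1}$$

We work in a wider setting. Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ with $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For an SOC with $m\ge2$ we divide the usual Jordan product by $\sqrt2$. The eigenvalues are then $(x_1\pm\|\bar x\|)/\sqrt2$ and the inner product is the Euclidean one.

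Call $\Gamma\subset\mathbb V\times\mathbb V$ a *monotone affine set* if it is an affine subspace of dimension $\dim\mathbb V$ and $\langle x-\tilde x,y-\tilde y\rangle\ge0$ for all $(x,y),(\tilde x,\tilde y)\in\Gamma$. Our problem is to find

$$z=(x,y)\in\Gamma\cap\mathcal N,\qquad \mathcal N:=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\}. \tag{1.2}$$

This covers (1.1) and the optimality conditions of linear, second-order cone and semidefinite programs.

Let $\|x\|_p$ be the $\ell_p$ norm of the eigenvalues of $x$. For a pair $z$, the norm $\|z\|_p$ uses the eigenvalues of both components. We measure the error of $z\in\Gamma$ by

$$\operatorname{res}_q(z):=\min\{\|z-\hat z\|_q:\hat z\in\mathcal N\}.$$

For a product of SOCs this controls the natural residual $\varphi_0(x,y)=x+y-|x-y|$. Indeed, $\varphi_0$ is 2-Lipschitz on each block and vanishes on $\mathcal N$, and a block of a pair has at most four eigenvalues. Hence

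$$\Big(\sum_i\|\varphi_0(x^i,y^i)\|^q\Big)^{1/q}\le4\operatorname{res}_q(z). \tag{1.3}$$

Smoothing Newton methods [11], [13], [22] need no interior starting point, and their observed iteration counts depend little on the size of the problem. Tang, He, Dong, Fang and Zhou [23] based such a method on a symmetric perturbation of $\varphi_0$ (see also [14]). They proved global convergence, and local quadratic convergence under a nonsingularity condition. Their analysis does not bound the number of iterations. We ask how many linear systems are needed if the bound may depend only on the accuracy and on the distance from the starting point to a solution.

Two kinds of general bounds are known. Interior point methods [19] need $O(\sqrt r\log(1/\varepsilon))$ iterations for a cone of rank $r$. Dai, Diao, Liu and Zhang [8] recently obtained this bound for a smoothing Newton method for symmetric cone programs. Accelerated splitting methods have a bound free of $r$: their Euclidean residual after $k$ steps is $O(R/k)$, where $R$ is the initial Euclidean distance [16], [17]. This rate is optimal for black-box nonexpansive maps [20].

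Faster rates are known for related tasks. The exponent $2/3$ occurs in $\ell_\infty$ regression and in convex minimization with a ball oracle [6], [9], following [7], and in matrix games [15]. Those results bound a convex objective or a duality gap, whereas the complementarity residual is not convex. Accelerated higher-order methods exist for smooth monotone problems [24], [25]. However, smoothing $\varphi_0$ at level $\varepsilon$ can perturb the equations by order $\varepsilon\sqrt r$ in the Euclidean norm, so their direct application brings back the dimension.

We propose a method for (1.2) with the following properties, where $1\le p\le2\le q\le\infty$.

(a) It starts from any $z^0\in\mathcal N$, for example $z^0=0$, and solves one linear system per iteration.

(b) If some solution satisfies $\|z^*-z^0\|_p\le R$, then $k\ge2$ iterations give a point of $\Gamma$ with
$$\operatorname{res}_q=O\big(R(\log k/k)^{1+1/p-1/q}\big).$$
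No strict feasibility, strict complementarity, nonsingularity or bound on $M$ is required.

(c) The exponent is optimal, uniformly in the dimension, among deterministic methods that access $M$ only through $Mv$ and $(M+D)^{-1}v$ with $D$ positive diagonal. This holds already for the nonnegative orthant.

Up to logarithms, the rate is $k^{-3/2}$ for $(p,q)=(2,\infty)$ and $(1,2)$, and $k^{-2}$ for $(1,\infty)$. For semidefinite problems, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and spectral norms. We know of no earlier dimension-free residual bound for the general problem (1.2) that decays faster than $1/k$.

Section 2 introduces the merit function and Section 3 the algorithm. Section 4 proves (b). Section 5 proves (c) and compares the bound with that of interior point methods. Section 6 concludes.

Throughout, $\mathbf e$ is the identity of $\mathbb V$, $\|\cdot\|=\|\cdot\|_2$, and $[x]_+$ is the projection onto $\mathcal K$. We write $x\preceq y$ if $y-x\in\mathcal K$, and $x\prec y$ if $y-x\in\operatorname{int}\mathcal K$. Scalar functions act on $\mathbb V$ through the spectral decomposition. All constants in $O(\cdot)$ in our results are absolute, and arithmetic is exact.

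## 2. Preliminaries and a new merit function

We use the following standard facts [3], [10], [12], [19].

**(J1)** The norms $\|\cdot\|_p$ satisfy Hölder's inequality. If $g$ is convex and $C^1$ on an interval, then $\operatorname{tr}g(x)$ is convex, with gradient $g'(x)$, on the set of elements with spectrum in that interval. Its Bregman distance is
$$D_g(y,x):=\operatorname{tr}g(y)-\operatorname{tr}g(x)-\langle g'(x),y-x\rangle.$$
In particular, $D_{g_1}\ge D_{g_2}$ on that set if $g_1-g_2$ is convex on the interval.

**(J2)** If $x\preceq y$, then the ordered eigenvalues satisfy $\lambda_i(x)\le\lambda_i(y)$. If also $x\succ0$, then $y^{-1}\preceq x^{-1}$.

**(J3)** For $u\succ0$, the quadratic representation $Q_u$ is a self-adjoint automorphism of $\mathcal K$ with smallest eigenvalue $\lambda_{\min}(u)^2$. It preserves the numbers of positive and of negative eigenvalues. Moreover,
$$Q_u^{1/2}=Q_{u^{1/2}},\quad (Q_ux)^{-1}=Q_u^{-1}x^{-1},\quad Q_{Q_ux}=Q_uQ_xQ_u,\quad \det Q_ux=(\det u)^2\det x.$$

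**(J4)** For $X,Y\succ0$ there is a unique $W=Q_u$, $u\succ0$, with $W^{-1}X=WY$. It is the Nesterov–Todd scaling. We write $v(X,Y):=WY$.

Put $\omega(t)=t-\ln(1+t)$. Then $\omega(t)\le t^2$ for $t\ge-1/2$, and $\omega(t)>1/6$ for $-1<t\le-1/2$. By (J3),

$$D_{-\ln}(X+d,X)=\operatorname{tr}\omega(Q_X^{-1/2}d). \tag{2.1}$$

Part (i) of the next lemma is a Jordan algebra form of the inequality of Bhatia and Kittaneh [5].

**Lemma 2.1.** *Let $X,Y\succ0$ have scaling $W$, and let $v=v(X,Y)$.*

(i) *For all $X',Y'\succ0$ and all $i$, $\ \lambda_i(v(X',Y'))\le\lambda_i\big(\tfrac12(W^{-1}X'+WY')\big)$.*

(ii) *If $g$ is convex, nonincreasing and $C^1$ on $(0,\infty)$, then $\operatorname{tr}g(v(\cdot,\cdot))$ is convex. A subgradient at $(X,Y)$ is $\frac12(W^{-1}g'(v),Wg'(v))$.*

*Proof.* Let $v'=v(X',Y')$, $u=\frac12(W^{-1}X'+WY')$ and $t>0$. By (J3), the elements $v'-t^2v'^{-1}$, $Y'-t^2X'^{-1}$ and $WY'-t^2(W^{-1}X')^{-1}$ have the same number of positive eigenvalues. The last of them is $\preceq2(u-t\mathbf e)$, because $w+t^2w^{-1}\succeq2t\mathbf e$ for $w\succ0$. So $u$ has at least as many eigenvalues above $t$ as $v'$ has. This proves (i).

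By (i) and (J1),
$$\operatorname{tr}g(v')\ge\operatorname{tr}g(u)\ge\operatorname{tr}g(v)+\langle g'(v),u-v\rangle,$$
which proves (ii). ∎

If the smoothing term is dropped, the equation of [23] becomes $\varphi_0(x+\mu y,y+\mu x)=0$, where $\mu\in(0,1)$ is the tangent of the angle used there. It is equivalent to $y=h_\infty(x)$ with $h_\infty(t)=\max\{-\mu t,-t/\mu\}$. An eigenvalue of size $t$ thus causes an error $\mu t$. We let this error saturate.

Fix $\mu\in(0,1)$ and $\theta>0$. Put $\delta=\mu\theta$ and $\kappa=\mu\theta^2$, and define on $(-\delta,\infty)$

$$h(t)=\begin{cases}\dfrac{\kappa}{t+\theta}-\delta,&t\ge0,\\[2mm] \dfrac{\kappa}{t+\delta}-\theta,&t\le0,\end{cases}\qquad f(t)=\begin{cases}\kappa\,\omega(t/\theta),&t\ge0,\\ \kappa\,\omega(t/\delta),&t\le0.\end{cases}$$

The function $h$ is decreasing, has the same one-sided slopes at $0$ as $h_\infty$, and stays above $-\delta$. Direct calculation gives

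$$h(h(t))=t,\qquad f'=-h,\qquad th(t)+f(t)+f(h(t))=0. \tag{2.2}$$

On $\Omega:=\{(x,y):x,y\succ-\delta\mathbf e\}$ we write $X=x+\delta\mathbf e$ and $Y=y+\delta\mathbf e$, and define

$$G(x,y):=\langle x,y\rangle+\operatorname{tr}f(x)+\operatorname{tr}f(y).$$

**Lemma 2.2.** *Let $(x,y)\in\Omega$.*

(i) $0\le G(x,y)=D_f(y,h(x))\le\langle x-h(y),y-h(x)\rangle$.

(ii) $\delta^2X^{-1}\preceq h(x)+\delta\mathbf e\preceq\kappa X^{-1}$.

(iii) *If $G(x,y)\le\mu\delta^2/6$, then $Y\succeq\frac12\delta^2X^{-1}$.*

(iv) *For $u,w\in\mathcal K$ and $1\le p\le2$,*
$$\|h(u)-h(w)\|_\infty\le\delta,\qquad \|h(u)-h(w)\|^2\le2\mu D_f(u,w),\qquad D_f(u,w)\le\mu\theta^{2-p}\|u-w\|_p^p.$$

*Proof.* By (2.2), $G(x,y)=D_f(y,h(x))$ and
$$\langle x-h(y),y-h(x)\rangle=G(x,y)+G(h(y),h(x)).$$
This gives (i).

The product $(t+\delta)(h(t)+\delta)$ equals $\kappa(t+\delta)/(t+\theta)$ for $t\ge0$ and $\kappa-(\theta-\delta)(t+\delta)$ for $t\le0$. It lies in $[\delta^2,\kappa]$, which gives (ii).

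For $t\ne0$ we have

$$\mu\delta^2(t+\delta)^{-2}\le f''(t)\le\kappa(t+\delta)^{-2}. \tag{2.3}$$

With $H=h(x)+\delta\mathbf e$, it follows from (J1) and (2.1) that $G(x,y)\ge\mu\delta^2\operatorname{tr}\omega(Q_H^{-1/2}Y-\mathbf e)$. Under the hypothesis of (iii) this forces $Y\succeq H/2$, and (ii) applies.

The first bound in (iv) holds because $-\delta\mathbf e\preceq h(u),h(w)\preceq0$. The second holds because $D_f(u,w)=D_f(h(w),h(u))$ by (i), and $f''\ge1/\mu$ on $(-\delta,0)$. For the third, let $g=h(w)-h(u)$ and
$$S=\langle g,u-w\rangle=D_f(u,w)+D_f(w,u).$$
Then $\|g\|^2\le\mu S$. With $1/p+1/p'=1$,
$$S\le\|g\|_{p'}\|u-w\|_p\le(\mu S)^{1/p'}\delta^{1-2/p'}\|u-w\|_p.$$
Hence $S\le\mu\theta^{2-p}\|u-w\|_p^p$. ∎

We add a term that is active only when $v(X,Y)$ has a small eigenvalue. Let $\nu=\delta/3$. Put $\chi(t)=2\kappa\,\omega(t/\nu-1)$ for $0<t\le\nu$ and $\chi(t)=0$ for $t\ge\nu$. Our merit function is

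$$\Psi(z):=G(x,y)+\operatorname{tr}\chi(v(X,Y))=:\langle x,y\rangle+P(z). \tag{2.4}$$

With $W$ and $v$ given by (J4), define

$$\xi:=\kappa[v^{-1}-\nu^{-1}\mathbf e]_+,\qquad a:=h(y)+W\xi,\qquad b:=h(x)+W^{-1}\xi. \tag{2.5}$$

The construction draws on known devices: Fenchel gaps as merit functions [2], shifted barriers [21], smoothness relative to a barrier [4], and one-sided centering [1].

**Theorem 2.3.** *The following hold on $\Omega$.*

(i) *$P$ is convex and differentiable, with $\nabla P=-(b,a)$. Its Bregman distance satisfies*
$$D_P(z+d,z)\le2\kappa\big(D_{-\ln}(X+d_x,X)+D_{-\ln}(Y+d_y,Y)\big).$$

(ii) $0\preceq a+\delta\mathbf e\preceq2\kappa Y^{-1}$ *and* $0\preceq b+\delta\mathbf e\preceq2\kappa X^{-1}$.

(iii) $\Theta(z):=\langle x-a,y-b\rangle-\Psi(z)\ge\frac12\|\xi\|^2$.

*Proof.* Both $\chi$ and $\tilde\chi(t)=-2\kappa\ln t-\chi(t)$ are convex and nonincreasing; note that $\tilde\chi'(t)=-2\kappa/\max\{t,\nu\}$. By Lemma 2.1, $\operatorname{tr}\chi(v)$ and $\operatorname{tr}\tilde\chi(v)$ are convex in $(X,Y)$. Their sum is the differentiable function $-\kappa\ln\det X-\kappa\ln\det Y$, so both are differentiable. Since $\chi'(v)=-2\xi$, Lemma 2.1 gives the gradient. By (2.3), $-\kappa\ln\det X-\operatorname{tr}f(x)$ is convex as well. Thus $-2\kappa(\ln\det X+\ln\det Y)-P$ is convex, and (i) follows.

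Part (ii) follows from Lemma 2.2(ii), $0\preceq\xi\preceq\kappa v^{-1}$, $Wv^{-1}=Y^{-1}$ and $W^{-1}v^{-1}=X^{-1}$.

For (iii), expand
$$\langle x-a,y-b\rangle=\langle x-h(y),y-h(x)\rangle+\big\langle\xi,\,W(h(x)-y)+W^{-1}(h(y)-x)\big\rangle+\|\xi\|^2.$$
The first term is at least $G(x,y)$. By Lemma 2.2(ii), the second is at least $2\langle\xi,\delta^2v^{-1}-v\rangle$, which is nonnegative because $\nu\le\delta$. Finally, $2\omega(t-1)\le(1/t-1)^2$ for $0<t\le1$. Hence $\operatorname{tr}\chi(v)\le(\nu^2/\kappa)\|\xi\|^2\le\frac12\|\xi\|^2$. ∎

## 3. Description of the algorithm

We first describe one iteration for fixed $\mu,\theta$ and an arbitrary monotone affine set $\Gamma$.

**Algorithm 3.1** (One Newton-type step from $z\in\Gamma\cap\Omega$).

*Step 1:* Compute $W,v,a,b$ from (J4) and (2.5).

*Step 2:* Find $\tilde z=(\tilde x,\tilde y)\in\Gamma$ such that
$$W^{-1}(\tilde x-a)+W(\tilde y-b)=0. \tag{3.1}$$

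*Step 3:* Put $s=W^{-1}(\tilde x-a)$, $m=\min\{\delta,\lambda_{\min}(v)\}$ and
$$\gamma=\min\Big\{\frac{m^2}{8\kappa},\frac{m}{4\|s\|_\infty}\Big\}.$$
Return $z^+=z+\gamma(\tilde z-z)$, or any point of $\Gamma\cap\Omega$ with a smaller value of $\Psi$ found by a line search.

System (3.1) has a unique solution. Indeed, a direction of $\Gamma$ with $W^{-1}\Delta x+W\Delta y=0$ satisfies $0\le\langle\Delta x,\Delta y\rangle=-\|W\Delta y\|^2$, so it is zero.

The next estimate is the core of the paper. The dimension does not appear in it.

**Theorem 3.1.** *We have $z^+\in\Gamma\cap\Omega$ and*
$$\Psi(z^+)\le\Psi(z)-\frac{\mu}{648}\min\{\Psi(z),\theta^2\}.$$

*Proof.* A superscript $+$ marks quantities evaluated at $z^+$.

*Size of the step.* We have $W^{-1}(\tilde x-x)=s+W^{-1}(a+\delta\mathbf e)-v$. By Theorem 2.3(ii),
$$0\preceq W^{-1}(a+\delta\mathbf e)\preceq2\kappa v^{-1}\preceq\frac{2\kappa}{m^2}v.$$
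Since $2\kappa/m^2\ge1$, it follows that
$$\pm\gamma W^{-1}(\tilde x-x)\preceq\gamma\Big(\frac{\|s\|_\infty}{m}+\frac{2\kappa}{m^2}\Big)v\preceq\tfrac12v.$$
The same argument applies to $y$. Therefore

$$\tfrac12X\preceq X^+\preceq\tfrac32X,\qquad \tfrac12Y\preceq Y^+\preceq\tfrac32Y. \tag{3.2}$$

In particular, $z^+\in\Omega$.

*Change of the gradient.* Let $u_x=Q_X^{1/2}(b-b^+)$ and $u_y=Q_Y^{1/2}(a-a^+)$. By Theorem 2.3(ii) and (3.2), their eigenvalues lie in $[-4\kappa,2\kappa]$. Put
$$d=\frac1{8\kappa}\big(Q_X^{1/2}u_x,\,Q_Y^{1/2}u_y\big),\qquad U=\|u_x\|^2+\|u_y\|^2.$$
Then $z+d\in\Omega$. Theorem 2.3(i) and (2.1) give $D_P(z+d,z)\le U/(32\kappa)$. The inequality $D_P(z+d,z^+)\ge0$ now yields
$$D_P(z,z^+)\ge\langle\nabla P(z^+)-\nabla P(z),d\rangle-D_P(z+d,z)\ge\frac{3U}{32\kappa}.$$
Let $\alpha=W^{-1}(a-a^+)$ and $\beta=W(b-b^+)$. Since $Q_X=WQ_vW$ and $Q_Y=W^{-1}Q_vW^{-1}$, we have $U\ge m^2(\|\alpha\|^2+\|\beta\|^2)$. As $\gamma\le m^2/(8\kappa)\le1/8$,

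$$(1-\gamma)D_P(z,z^+)\ge\frac\gamma2\big(\|\alpha\|^2+\|\beta\|^2\big). \tag{3.3}$$

*Use of monotonicity.* The function $L(x,y)=\langle x-a^+,y-b^+\rangle$ is convex on $\Gamma$. Because $\nabla P(z^+)=-(b^+,a^+)$,
$$L(z^+)=\Psi(z^+)+\Theta(z^+),\qquad L(z)=\Psi(z)+\Theta(z^+)-D_P(z,z^+).$$
By (3.1),
$$L(\tilde z)=\langle s+\alpha,\beta-s\rangle\le-\tfrac12\|s\|^2+\tfrac12\big(\|\alpha\|^2+\|\beta\|^2\big).$$
Insert these in $L(z^+)\le(1-\gamma)L(z)+\gamma L(\tilde z)$, and use (3.3) and Theorem 2.3(iii). We obtain

$$\Psi(z)-\Psi(z^+)\ge\gamma\Big(\Psi(z)+\tfrac12\|s\|^2+\tfrac12\|\xi^+\|^2\Big). \tag{3.4}$$

*The decrease.* There are three cases.

1. If $\gamma<m^2/(8\kappa)$, then $\|s\|_\infty\ge2\kappa/m$. The decrease is at least $m\|s\|_\infty/8\ge\kappa/4$.
2. If $\gamma=m^2/(8\kappa)$ and $m\ge\delta/9$, then $\gamma\ge\mu/648$. The decrease is at least $\mu\Psi(z)/648$.
3. If $\gamma=m^2/(8\kappa)$ and $m<\delta/9$, then $\lambda_{\min}(v^+)\le3m/2$ by Lemma 2.1(i) and (3.2). Hence $\|\xi^+\|\ge\kappa\big(\frac2{3m}-\frac3\delta\big)\ge\frac\kappa{3m}$. The decrease is at least $\kappa/144$.

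Since $\kappa=\mu\theta^2$, the theorem follows. ∎

We now let the parameters decrease. Given $R>0$ and $p\in[1,2]$, set

$$\mu_j=2^{-j-3},\qquad\theta_j=2^{-j/p}R,\qquad\epsilon_j=\mu_j\delta_j^2/6. \tag{3.5}$$

A subscript $j$ refers to these parameters, and $D_j:=D_{f_j}$.

The domain $\Omega_j$ shrinks with $j$, so points must be carried from one stage to the next. For $\mathbf x=(x',x'')$ and $\mathbf y=(y',y'')$ in $\mathcal K\times\mathcal K$, define $T_j\mathbf x:=x'+h_j(x'')$ and

$$C_j(\mathbf x,\mathbf y):=\langle x',y'\rangle+\langle h_j(x''),h_j(y'')\rangle+D_j(x',y'')+D_j(y',x''). \tag{3.6}$$

All four terms are nonnegative. Every $x\succ-\delta_j\mathbf e$ equals $T_j\mathbf x$ for $\mathbf x=([x]_+,[h_j(x)]_+)\in\mathcal N$.

**Lemma 3.2.** (i) *With $F_j(\mathbf x)=\operatorname{tr}f_j(x')+\operatorname{tr}f_j(h_j(x''))$,*
$$C_j(\mathbf x,\mathbf y)=\langle T_j\mathbf x,T_j\mathbf y\rangle+F_j(\mathbf x)+F_j(\mathbf y).$$
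*If $\mathbf x,\mathbf y\in\mathcal N$, this equals $G_j(T_j\mathbf x,T_j\mathbf y)$.*

(ii) $C_j\le C_{j-1}$.

*Proof.* By Lemma 2.2(i), $D_j(x',y'')=G_j(x',h_j(y''))$, and likewise for $D_j(y',x'')$. This gives the formula. If $\mathbf x\in\mathcal N$, then $x'$ and $x''$ have disjoint supports in a common Jordan frame, so $F_j(\mathbf x)=\operatorname{tr}f_j(T_j\mathbf x)$.

On $(0,\infty)$ we have $f_j''(t)=\mu_j(1+t/\theta_j)^{-2}\le f_{j-1}''(t)$. Hence $D_j\le D_{j-1}$ on $\mathcal K\times\mathcal K$, and $0\preceq-h_j(u)\preceq-h_{j-1}(u)$ for $u\in\mathcal K$. This proves (ii). ∎

A transported point need not satisfy the affine equations. One artificial scalar pair $(\tau,\sigma)$ absorbs the discrepancy.

**Algorithm 3.2** (A Newton-type method for (1.2)).

*Step 0:* Choose $z^0=(x^0,y^0)\in\mathcal N$, $R>0$ and $p\in[1,2]$. Find $\bar z^0\in\Gamma$ with $\bar x^0+\bar y^0=x^0+y^0$. Put $\mathbf x^0=(x^0,y^0)$, $\mathbf y^0=(y^0,x^0)$ and $j=1$.

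*Step 1:* Let
$$o^j=(h_j(y^0),h_j(x^0)),\qquad d=(d_x,d_y)=(T_j\mathbf x^{j-1},T_j\mathbf y^{j-1})-o^j-\bar z^{j-1}.$$
Let $\Gamma_j$ be the set of points $((x,\tau),(y,\sigma))$ parametrized by $(\bar z,t)\in\Gamma\times\mathbb R$ through
$$(x,y)=\bar z+o^j+td,\qquad\tau=4\theta_jt,$$
$$\sigma=4\theta_j-\frac{\langle d_y,\bar x-\bar x^{j-1}\rangle+\langle d_x,\bar y-\bar y^{j-1}\rangle+(t-1)\langle d_x,d_y\rangle}{4\theta_j}.$$

*Step 2:* Start at the point with parameters $(\bar z^{j-1},1)$. Apply Algorithm 3.1 to $\Gamma_j$, in the algebra $\mathbb V\times\mathbb R$, until $\Psi_j\le\epsilon_j$. Let $(\bar z^j,t_j)$ be the parameters of the final point $((x,\tau),(y,\sigma))$.

*Step 3:* Put $\mathbf x^j=(x',x'')=([x]_+,[h_j(x)]_+)$ and $\mathbf y^j=(y',y'')=([y]_+,[h_j(y)]_+)$. Report $\bar z^j\in\Gamma$ and $\hat z^j=([x'-y']_+,[y'-x']_+)\in\mathcal N$. Increase $j$ and go to Step 1.

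For the difference of two points of $\Gamma_j$, expansion gives

$$\langle\Delta x,\Delta y\rangle+\Delta\tau\,\Delta\sigma=\langle\Delta\bar x,\Delta\bar y\rangle\ge0. \tag{3.7}$$

Thus $\Gamma_j$ is a monotone affine set. For problem (1.1), the matrix of each linear system is $M+W^{-2}$ bordered by one row and one column, where $W$ is block diagonal. The system reduces to two solves with $M+W^{-2}$.

**Theorem 3.3.** *Algorithm 3.2 is well defined for every $R>0$, whether or not (1.2) is solvable. Stage $j\ge1$ takes $O(j2^j)$ iterations, and $C_j(\mathbf x^j,\mathbf y^j)\le\epsilon_j$ for all $j\ge0$.*

*Proof.* Since $z^0\in\mathcal N$, we have $C_0(\mathbf x^0,\mathbf y^0)=0$. Assume the last claim for $j-1$. For $i\in\{j-1,j\}$ let $X_i=T_i\mathbf x^{j-1}+\delta_i\mathbf e$ and $Y_i=T_i\mathbf y^{j-1}+\delta_i\mathbf e$. Lemmas 3.2(i) and 2.2(iii) give $Y_{j-1}\succeq\frac12\delta_{j-1}^2X_{j-1}^{-1}$.

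We have $T_i\mathbf x+\delta_i\mathbf e=x'+\kappa_i(x''+\theta_i\mathbf e)^{-1}$. With $\varrho=\kappa_j/\kappa_{j-1}$, this shows that $X_j\succeq\varrho X_{j-1}$ and $Y_j\succeq\varrho Y_{j-1}$. Since $\varrho\delta_{j-1}\ge\delta_j/2$,
$$Y_j\succeq\tfrac12\varrho^2\delta_{j-1}^2X_j^{-1}\succeq\nu_j^2X_j^{-1}.$$
Hence $v(X_j,Y_j)\succeq\nu_j\mathbf e$.

The starting point has $\tau=\sigma=4\theta_j$. It therefore lies in $\Omega_j$, and the $\chi$ term vanishes there. By Lemma 3.2 and $f_j(t)\le\delta_jt$ for $t\ge0$, its merit is at most
$$\epsilon_{j-1}+16\theta_j^2+8\delta_j\theta_j\le17\theta_j^2.$$
By Theorem 3.1, each iteration multiplies $\Psi_j$ by at most $1-\mu_j/(17\cdot648)$. So $\Psi_j\le\epsilon_j$ after $O(\mu_j^{-1}\log\mu_j^{-1})=O(j2^j)$ iterations. At that point $C_j(\mathbf x^j,\mathbf y^j)=G_j(x,y)\le\Psi_j\le\epsilon_j$. ∎

## 4. Convergence analysis

The error bound needs one assumption.

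**Assumption 4.1.** Problem (1.2) has a solution $z^*=(x^*,y^*)$ with $\|z^*-z^0\|_p\le R$.

Put $\mathbf x^*=(x^*,y^0)$ and $\mathbf y^*=(y^*,x^0)$, so that $(T_j\mathbf x^*,T_j\mathbf y^*)=z^*+o^j$. By Lemma 2.2(iv) and (3.5),

$$E_j:=C_j(\mathbf x^*,\mathbf y^*)=D_j(x^*,x^0)+D_j(y^*,y^0)\le\mu_j\theta_j^{2-p}R^p=\theta_j^2/8. \tag{4.1}$$

Define the nonnegative quantities
$$V_j(\mathbf x,\mathbf y):=C_j(\mathbf x,\mathbf y^*)+C_j(\mathbf x^*,\mathbf y),\qquad \pi(\bar z):=\langle\bar x-x^*,\bar y-y^*\rangle\quad(\bar z\in\Gamma).$$
By Lemma 3.2, $V_j\le V_{j-1}$ and

$$\langle T_j\mathbf x-T_j\mathbf x^*,T_j\mathbf y-T_j\mathbf y^*\rangle=C_j(\mathbf x,\mathbf y)+E_j-V_j(\mathbf x,\mathbf y). \tag{4.2}$$

We first show that each stage removes most of the artificial term $td$.

**Lemma 4.1.** *Under Assumption 4.1, $\pi(\bar z^j)+V_j(\mathbf x^j,\mathbf y^j)\le\theta_j^2$ for $j\ge0$, and $|t_j|\le1/8$ for $j\ge1$. Moreover, $\|\bar z^0-z^0\|\le2R$.*

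*Proof.* Write $z^0-z^*=(w_x,w_y)$, which has Euclidean norm at most $R$, and write $\bar z^0=z^0+(u,-u)$. Since $\langle w_x,w_y\rangle\le0$,
$$0\le\pi(\bar z^0)=\langle w_x+u,w_y-u\rangle\le\|u\|\,\|w_x-w_y\|-\|u\|^2.$$
This gives $\|\bar z^0-z^0\|\le2R$. Also $\pi(\bar z^0)\le\frac14\|w_x+w_y\|^2$, and $V_0(\mathbf x^0,\mathbf y^0)=E_0-\langle w_x,w_y\rangle$ by (4.2). Their sum is at most $\frac14\|w_x-w_y\|^2+E_0\le\theta_0^2$.

Let $j\ge1$, assume the first claim for $j-1$, and write $\theta=\theta_j$. Let $\sigma^*$ be the value of $\sigma$ at the point of $\Gamma_j$ with parameters $(z^*,0)$. By (3.7) and (4.2), every point of $\Gamma_j$ with $(x,y)=(T_j\mathbf x,T_j\mathbf y)$ satisfies

$$\pi(\bar z)+V_j(\mathbf x,\mathbf y)+\tau\sigma^*=C_j(\mathbf x,\mathbf y)+E_j+\tau\sigma. \tag{4.3}$$

At the starting point, $\tau=\sigma=4\theta$, $\ 0\le\pi+V_j\le\theta_{j-1}^2\le4\theta^2$, and $0\le C_j+E_j\le\theta^2$. Hence $3\theta\le\sigma^*\le5\theta$.

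At the final point, $C_j+\tau\sigma+f_j(\tau)\le\Psi_j\le\epsilon_j$. So (4.3) gives

$$\pi(\bar z^j)+V_j(\mathbf x^j,\mathbf y^j)+\tau\sigma^*+f_j(\tau)\le\epsilon_j+E_j\le\theta^2/4. \tag{4.4}$$

By Lemma 2.2(i) in dimension one,
$$\tau\sigma^*+f_j(\tau)\ge-f_j(\sigma^*)\ge-5\mu_j\theta^2\ge-\tfrac5{16}\theta^2.$$
This proves the first claim for $j$. Inequality (4.4) also gives $\tau\le\theta/12$, while $\tau>-\delta_j\ge-\theta/16$. Hence $|t_j|=|\tau|/(4\theta)\le1/8$. ∎

**Theorem 4.2** (Global residual bound). *Let $\mathcal K$ be a symmetric cone and $\Gamma$ a monotone affine set. Let $1\le p\le2$ and let Assumption 4.1 hold. For every $j\ge1$, Algorithm 3.2 completes stage $j$ after $O(j2^j)$ linear systems in total, and*

$$\operatorname{res}_q(\bar z^j)\le\|\bar z^j-\hat z^j\|_q\le7R\,2^{-j(1+1/p-1/q)}\qquad\text{for all }2\le q\le\infty. \tag{4.5}$$

*Consequently, after $k\ge2$ linear systems the most recent point $\bar z^j$ satisfies*
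$$\operatorname{res}_q(\bar z^j)=O\big(R(\log k/k)^{1+1/p-1/q}\big).$$

*Proof.* The count follows from Theorem 3.3. Put $\eta_j=\mu_j^{1-1/q}\theta_j$, so that $\eta_{j-1}\le4\eta_j$. Define
$$g_j(\mathbf x,\mathbf y):=\big(h_j(x'')-h_j(y^0),\;h_j(y'')-h_j(x^0)\big).$$
Lemma 2.2(iv) gives $\|g_j\|_\infty\le\mu_j\theta_j$. By the triangle inequality through $h_j(x')$, it also gives
$$\|h_j(y'')-h_j(x^0)\|^2\le4\mu_j\big(D_j(x',y'')+D_j(x',x^0)\big),$$
and there is a symmetric bound for the first component. By (3.6), $\|g_j\|^2\le4\mu_j(C_j+V_j)$.

At both $(\mathbf x^{j-1},\mathbf y^{j-1})$ and $(\mathbf x^j,\mathbf y^j)$ we have $C_j+V_j\le5\theta_j^2$, by Lemma 3.2(ii), Theorem 3.3 and Lemma 4.1. At these two points, therefore,

$$\|g_j\|_q\le\|g_j\|^{2/q}\|g_j\|_\infty^{1-2/q}\le5\eta_j. \tag{4.6}$$

Let $\rho^j=(x',y')-\bar z^j$, where $x',y'$ are the first components of $\mathbf x^j,\mathbf y^j$. By the definitions in Steps 1 and 3,
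$$\rho^j=t_j\big(\rho^{j-1}+g_j(\mathbf x^{j-1},\mathbf y^{j-1})\big)-g_j(\mathbf x^j,\mathbf y^j).$$
We have $\|\rho^0\|_q\le2R\le16\eta_0$. If $\|\rho^{j-1}\|_q\le16\eta_{j-1}$, then Lemma 4.1 and (4.6) give
$$\|\rho^j\|_q\le\tfrac18(64+5)\eta_j+5\eta_j\le16\eta_j.$$
So this bound holds for all $j$.

Finally, $(x',y')-\hat z^j=(\zeta,\zeta)$ for some $\zeta$. Since $\hat z^j\in\mathcal N$,
$$\|\zeta\|^2=\langle x'-\hat x^j,y'-\hat y^j\rangle\le\langle x',y'\rangle\le\epsilon_j.$$
Thus $\|\bar z^j-\hat z^j\|_q\le16\eta_j+\sqrt{2\epsilon_j}\le17\eta_j$. As $\eta_j\le8^{-1/2}R\,2^{-j(1+1/p-1/q)}$, we obtain (4.5).

If $j\ge0$ is the last stage completed within $k$ systems, then $2^{-j}=O(\log k/k)$. This gives the last assertion, using $\operatorname{res}_q(\bar z^0)\le2R$ when $j=0$. ∎

The distance to the solution set need not be known.

**Corollary 4.3.** *Suppose that (1.2) has a solution $z^*$. Let $1\le p\le2\le q\le\infty$, $z^0\in\mathcal N$, $\varepsilon>0$ and $R_*=\|z^*-z^0\|_p$. Without knowing $R_*$, one can find $z\in\Gamma$ with $\operatorname{res}_q(z)\le\varepsilon$ using*
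$$O\big((1+R_*/\varepsilon)^{\varsigma}\log(2+R_*/\varepsilon)\big)\ \text{ linear systems},\qquad \varsigma=(1+1/p-1/q)^{-1}.$$

*Proof.* For $R=\varepsilon,2\varepsilon,4\varepsilon,\dots$, run $j=\lceil\varsigma\log_2(7R/\varepsilon)\rceil$ stages, and stop if $\|\bar z^j-\hat z^j\|_q\le\varepsilon$. By Theorem 4.2, this happens at the latest when $R\ge R_*$. Theorem 3.3 bounds the cost of every run. These bounds grow geometrically because $\varsigma\ge1/2$. ∎

By (1.3), the same bounds hold for the natural residual of the SOCCP (1.1).

## 5. Optimality and comparison

### 5.1. A lower bound in the linear case

Take $\mathcal K=\mathbb R^n_+$, a product of one-dimensional SOCs. An *$N$-query method* is a deterministic procedure that is given $n$ and $c$, makes $N$ adaptive queries, and outputs a vector $x$. A query returns $Mv$ or $(M+D)^{-1}v$, for a vector $v$ and a positive diagonal matrix $D$ of the method's choice. All other computation is free. The Newton systems of [23] and of primal-dual interior point methods for (1.1) have this form. Algorithm 3.2 uses two queries per iteration.

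The proof below uses the resisting oracle technique of Nemirovsky and Yudin [18].

**Theorem 5.1.** *Let $N\ge1$ and $T=N+2$. There is a dimension $n$, depending only on $N$, with the following property. For every $N$-query method there is a monotone problem (1.1) on $\mathbb R^n_+$, with a solution $z^*$, such that for all $p,q\in[1,\infty]$*
$$\|z^*\|_p\le\sqrt2\,T^{1/p},\qquad\operatorname{res}_q(x,Mx+c)\ge\tfrac1{16}T^{-1+1/q}.$$

*Proof.* We first prove an auxiliary claim. Let $\ell$ be large enough in terms of $T$. Then for every subspace $U\subset\mathbb R^\ell$ with $\dim U\le T$ and every diagonal matrix $E$, there are a unit vector $a$ with at most two nonzero entries and a vector $b\perp U$ such that

$$\|b\|\le1,\qquad\|b\|_1\le4,\qquad b^{\mathrm T}|a|\ge1-\frac1{2T},\qquad b^{\mathrm T}Ea=0. \tag{5.1}$$

Let $\Pi$ be the orthogonal projector onto $U$, and let $e_i$ be the coordinate vectors. Since $\sum_i\|\Pi e_i\|^2\le T$, at least half of the vectors $\sqrt\ell\,\Pi e_i$ lie in the ball of radius $\sqrt{2T}$ in $U$. For large $\ell$, the pigeonhole principle gives $4T+2$ of them with mutual distances at most $1/(12T)$. Number their indices $1,\dots,4T+2$, and put
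$$a=e_1\cos\vartheta+e_2\sin\vartheta,\qquad w=|a|-\frac{\|a\|_1}{4T}\sum_{i=3}^{4T+2}e_i,\qquad b=\frac{w-\Pi w}{\|w\|}.$$
The entries of $w$ sum to zero, $\|w\|_1\le3$, and $1\le\|w\|\le1+1/(4T)$. Hence $\|\Pi w\|_1\le\sqrt\ell\,\|\Pi w\|\le1/(4T)$. The first three conditions of (5.1) follow. Replacing $\vartheta$ by $\vartheta+\pi$ changes the sign of $a$ and fixes $b$. By continuity, some $\vartheta$ satisfies the fourth condition.

*The problem.* Let $n=T\ell$, and split the coordinates into layers $0,\dots,T-1$ of size $\ell$. We shall choose $a_t,b_t$ in layer $t$ and set
$$S=\sum_{t=0}^{T-2}a_{t+1}b_t^{\mathrm T},\qquad M=(I-S)(I+S)^{-1},\qquad c=-a_0.$$
The matrix $S$ is nilpotent and has operator norm at most $1$, so $M$ is monotone. Choose $a_0,b_0$ at the outset by (5.1), with $U=\{0\}$ and $E=I$. Then $Sa_0=0$, and

$$y=Mx+c\iff x-y=S(x+y)+a_0. \tag{5.2}$$

*The answers.* Each answer is determined by $w$ and $Sw$, where $w$ is the unique solution of $w=ESw+g$. For $Mv$ we take $E=-I$ and $g=2v$, and the answer is $(w-Sw)/2$. For $(M+D)^{-1}v$ we take $E=(I+D)^{-1}(I-D)$ and $g=2(I+D)^{-1}v$, and the answer is $(w+Sw)/2$.

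Treat the product of $M$ with the output $x$ as query $N+1=T-1$. When query $k$ arrives, with data $(E^k,g^k)$, choose $a_k,b_k$ by (5.1). Here $E$ is the layer-$k$ part of $E^k$, and $U$ is spanned by the layer-$k$ parts of $g^1,\dots,g^k$. Answer the query using $S_k=\sum_{t<k}a_{t+1}b_t^{\mathrm T}$ in place of $S$.

The resulting $w$ agrees with $g^k$ on the layers after $k$. On layer $k$ it differs from $g^k$ by a multiple of $E^ka_k$. Hence $b_t^{\mathrm T}w=0$ for all $t\ge k$, including the vectors $b_t$ chosen later. So $Sw=S_kw$, and every answer is correct for the final matrix $M$.

*The solution.* Let $u^*=\sum_t\beta_t^*a_t$, where $\beta_0^*=1$ and $\beta_{t+1}^*=\beta_t^*\,b_t^{\mathrm T}|a_t|\in(0,1]$. By (5.2), $z^*=([u^*]_+,[-u^*]_+)$ is a solution. Its norm is at most $\sqrt2\,T^{1/p}$.

*The residual.* For the output $x$ and $y=Mx+c$, put $\beta_0=1$ and $\beta_{t+1}=b_t^{\mathrm T}(x+y)$. Then $x-y=\sum_{t<T}\beta_ta_t$. Also $\beta_T=0$, because $x+y=w-a_0$ for the vector $w$ of the last query.

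Let $\phi_t$ be the layer-$t$ part of $\varphi_0(x,y)$. Then $\beta_{t+1}=|\beta_t|\,b_t^{\mathrm T}|a_t|+b_t^{\mathrm T}\phi_t$, so
$$|\beta_{t+1}|\ge\Big(1-\frac1{2T}\Big)|\beta_t|-4\|\phi_t\|_\infty.$$
Iterating gives $\sum_t\|\phi_t\|_\infty\ge1/8$. By Hölder's inequality, $\|\varphi_0(x,y)\|_q\ge T^{-1+1/q}/8$. On the orthant, $\varphi_0=2\min\{x,y\}$, so $\|\varphi_0\|_q\le2\operatorname{res}_q$. ∎

With $z^0=0$ and $R=\sqrt2\,T^{1/p}$, the residual is at least a constant times $RT^{-(1+1/p-1/q)}$. Thus Theorem 4.2 is optimal in this model up to its logarithmic factor. The dimension in the construction is very large, so the result concerns bounds that are uniform in $n$.

### 5.2. Comparison with interior point methods

Consider a symmetric cone program
$$\min\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\ x\in\mathcal K,$$
where $\mathcal K$ has rank $r$. Its optimality conditions are (1.2) with $\Gamma=\{(x,y):Ax=b,\ y-c\in\operatorname{range}A^*\}$.

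Suppose that these conditions have a solution whose eigenvalues are at most $1$. With $z^0=0$ we may take $p=2$ and $R=\sqrt{2r}$. For $\varepsilon\le1/2$, Theorem 4.2 gives $\operatorname{res}_\infty\le\varepsilon$ after
$$O\big(r^{1/3}\varepsilon^{-2/3}\log(r/\varepsilon)\big)$$
linear systems. The output is an exactly complementary pair within $\varepsilon$, in the spectral norm, of a pair that satisfies the primal and dual equations.

Up to logarithms, this count is smaller than the interior point bound $\sqrt r\log(1/\varepsilon)$ when $\varepsilon\gg r^{-1/4}$. At higher accuracy the interior point bound is better. From a starting pair at bounded Euclidean distance from a solution, our count does not depend on $r$ at all.

## 6. Conclusions

Saturating the symmetric perturbation of [23] caps its error in every eigenvalue, while each linear system still gives a decrease of the merit function that does not depend on the dimension. For solvable monotone affine problems over symmetric cones, this yields the residual exponent $1+1/p-1/q$ for all $1\le p\le2\le q\le\infty$. That exponent is optimal in the deterministic query model of Section 5.1.

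The results are theoretical: the constants have not been optimized and no numerical tests are reported. We do not treat nonlinear maps or randomized methods, and we do not know whether the logarithmic factor is needed when $p<q$.
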